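# Improving the Diagonal Test for Spatial Uniformity: A Treewidth Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafi's test uses a diagonal Lyapunov inequality to guarantee spatial uniformity in networks where each species has its own diffusion weights. We determine when knowledge of the underlying graph allows the test to be relaxed. For linear reactions and nonnegative weights, the test gives the exact worst-case growth rate on a minor-closed class of graphs, for every number of species, if and only if the class has unbounded treewidth. On graphs of treewidth at most $q$, it overestimates this rate by $O(q^{-2})$ for each fixed linear reaction. We construct reactions of bounded norm, with $O(q)$ species, for which the overestimate is of order $q^{-2}$ up to a factor $\log^2 q$. For the linearized $n$-stage ring oscillator, the secant criterion is sharp when $q>n/2$. For suitable time constants it is not sharp when $n$ exceeds an absolute multiple of $q$. Finally, for the reaction-diffusion PDE on an interval, such an example exists with four stages.

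## 1 Introduction

In many circuits and biological networks, different species move between the same compartments at unrelated rates. Their Laplacians need not commute, so the dynamics do not separate into spatial modes. Shafi [1], extending Arcak [2], gave a uniformity test for this setting that uses only the second eigenvalue of each Laplacian; an input-output counterpart appears in [3]. Later work replaced the quadratic norm by other norms on intervals and special graphs, with one Laplacian shared by all species up to scale [4]. Instability with unrelated Laplacians has been studied by approximation, by numerical computation, or under a commutativity assumption [5, 6, 7]. We ask how much the test of [1] can be improved if the graph is known to be a tree, a planar graph, or a member of another class, while its size and weights remain arbitrary.

We begin in Section 2 with compartmental ODEs. For linear reactions, no improvement is possible on planar graphs. Exactness against unrestricted noncommuting operators is familiar from structured singular value theory [8, 9], and this part of our argument starts from the duality theorem of Barker, Berman and Plemmons [10]. Our main result goes in the other direction. On every class of bounded treewidth the test can be improved for some reactions, by an amount independent of the number of compartments. A rounding construction matches that amount up to logarithms. The proof brings Kaufman's projection argument [11] from geometric measure theory to bear on tree decompositions. We know of no earlier result relating the sharpness of such tests to treewidth.

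In Section 3 we treat the ring oscillator, where the test reduces to the secant criterion. That criterion is known to be necessary for a diagonal or decoupled Lyapunov function to exist [12, 13]. We find, within a constant factor, the treewidth at which it becomes sharp for uniformity of the linearized circuit for all time constants. We turn to PDEs on an interval in Section 4 and conclude in Section 5.

## 2 Spatial uniformity and treewidth in systems of ODEs

Consider the model
$$\dot x_{i,k}=f(x_i)_k+\sum_j w^{(k)}_{ij}(x_{j,k}-x_{i,k}),\qquad i\in V,\quad k=1,\dots,n, \tag{1}$$
with $|V|\ge2$ and $w^{(k)}_{ij}=w^{(k)}_{ji}\ge0$. The weights are *supported on* a graph $G$ with vertex set $V$ if they vanish off its edges. Let $L_k$ be the Laplacian of species $k$, and let $\lambda_2^{(k)}$ be its second smallest eigenvalue.

For $v:V\to\mathbb C^n$ we write $v_k$ for the $k$-th component and $Lv=(L_kv_k)_k$. Other matrices act vertex by vertex, and norms are Euclidean. We write $\tilde x$ for the state minus its spatial mean.

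A tree decomposition of $G$ assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The class $\mathcal T_q$ of graphs of *treewidth* at most $q$ consists of those having a decomposition with bags of size at most $q+1$.

The test in [1] requires $PE_k+E_kP\succeq0$, where $E_k=e_ke_k^T$, for each diffusing species. When all species diffuse, this forces $P$ to be diagonal. Accordingly, define
$$\mu(M)=\inf\{s:\ P(M-sI)+(M-sI)^TP\prec0\text{ for some diagonal }P\succ0\}.$$
Let $f(x)=Ax$ and $\Lambda=\operatorname{diag}(\lambda_k)\succeq0$. For a class $\mathcal G$, let $\alpha_{\mathcal G}(A,\Lambda)$ be the supremum of the real parts of the eigenvalues of $A-L$ on mean-zero functions. The supremum runs over all weights supported on a graph in $\mathcal G$ with $\lambda_2^{(k)}\ge\lambda_k$ for every $k$. Proposition 2.1 of [1], applied to $A-sI$, gives
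$$\alpha_{\mathcal G}(A,\Lambda)\le\mu(A-\Lambda). \tag{2}$$

A *certificate* for $M$ is a nonzero $X\succeq0$ with $(MX)_{kk}\ge\mu(M)X_{kk}$ for all $k$. One always exists [10]. Otherwise, separating the diagonals of $(M-\mu(M)I)X$, for $X\succeq0$ of trace one, from the nonnegative orthant would give a feasible $P$ at $s=\mu(M)$, and hence at a smaller $s$.

To describe our example, put
$$\theta=\pi/n,\qquad u_k=(\cos k\theta,\sin k\theta),\qquad u_k^\perp=(-\sin k\theta,\cos k\theta).$$
Let $\Phi,\Psi\in\mathbb R^{n\times2}$ have rows $u_k$ and $u_k^\perp$, so that $\Phi^T\Phi=\Psi^T\Psi=\frac n2I$. Let $S=\operatorname{diag}((-1)^k)$. For even $n\ge4$ we have $\Phi^TS\Psi=0$, and we define
$$A_n=\tfrac2n\left(\Phi\Phi^T+S\Psi\Phi^T-\Phi\Psi^TS\right).$$
Then $\|A_n\|\le2$ and $A_n\Phi=\Phi+S\Psi$. The symmetric part of $A_n$ is the orthogonal projection onto the range of $\Phi$, so $\mu(A_n)\le1$. The matrix $X=\Phi\Phi^T$ satisfies $(A_nX)_{kk}=X_{kk}$, and taking the trace of the Lyapunov inequality against it gives $\mu(A_n)=1$. Thus $X$ is a certificate of rank two.

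**Proposition 2.1.** *Let $A\in\mathbb R^{n\times n}$, let $\Lambda\succeq0$ be diagonal, and put $M=A-\Lambda$.*

*(a) Equality holds in (2) for the class of planar graphs.*

*(b) Suppose $M$ has a certificate of rank $r$, and put $\kappa=\max_k(\mu(M)-M_{kk})\ge0$. For $q\ge2$,*
$$\mu(M)-\alpha_{\mathcal T_q}(A,\Lambda)\le(r+1)\,\kappa\,\sin^2\frac{\pi}{2q-2}.$$

*(c) There are absolute constants $c,C>0$ with the following property. Let $q\ge1$, let $n\ge Cq$ be even, and put $\epsilon=c/(q\log2q)$. Suppose $f(x)-A_nx$ is $\epsilon^2$-Lipschitz, the weights are supported on a graph in $\mathcal T_q$, and $\lambda_2^{(k)}\ge1-\epsilon^2$ for all $k$. Then every solution of (1) satisfies*
$$\|\tilde x(t)\|\le Ke^{-\epsilon^2t}\|\tilde x(0)\|,$$
*where $K$ may depend on the network.* □

The proof uses three lemmas. The first builds a network from a probability distribution.

**Lemma 2.2.** *Let $\zeta\in\mathbb R^n$ be a mean-zero random vector, not almost surely zero, each of whose coordinates takes at most $q$ values. Let $s\in\mathbb R$ and $M=A-\Lambda$. Suppose*
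$$\mathbb E\big[((M-sI)\zeta)_k\,\mathbf 1_{\{\zeta_k>a\}}\big]>0 \tag{3}$$
*for each $k$ and each non-maximal value $a$ of $\zeta_k$. Then $\alpha_{\mathcal G}(A,\Lambda)\ge s$, both for $\mathcal G=\mathcal T_q$ and for planar graphs.* □

**Proof.** Let $\mathcal V_k$ be the set of values of $\zeta_k$. Call $v:V\to\prod_k\mathcal V_k$ *layered* if, for every $k$, the level sets of $v_k$ are nonempty and connected, and consecutive level sets are adjacent. In each class we first construct layered maps to which vertices of any value can be added.

For $\mathcal T_q$, start with a $q$-clique on which each $v_k$ takes all its values. Join each added vertex to the whole clique and to nothing else.

For planar graphs, choose a lattice walk $h(1),\dots,h(m)$ visiting all of $\prod_k\{0,\dots,2|\mathcal V_k|-2\}$. Number the elements of $\mathcal V_k$ increasingly from zero. At the point $(i,j)$ of the grid $\{1,\dots,m\}\times\{-2q,\dots,2q\}$, give $v_k$ the value numbered $\lfloor(j+h_k(i))/2\rfloor$, truncating this number to the available range. Each level occupies an interval of at least two vertices in each column, and the intervals in neighboring columns overlap. Thus $v$ is layered. The row $j=0$ takes every value in $\prod_k\mathcal V_k$, so an added vertex can be attached as a leaf to a vertex of the same value.

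In either construction, add $\lfloor b\Pr(\zeta=p)\rfloor$ vertices of each value $p$. Then subtract the spatial mean, which is $O(1/b)$. For large $b$, (3) gives
$$F_{k,a}:=\sum_{v_k(i)>a}((A-sI)v(i))_k>\lambda_km_{k,a},\qquad m_{k,a}:=\sum_{v_k(i)>a}v_k(i)>0.$$
For species $k$ and consecutive values $a<a'$, give one edge between the two level sets the weight $F_{k,a}/(a'-a)$. Give all edges inside level sets the weight $W$, and all other edges weight zero.

Let $W\to\infty$. By the Schur complement formula, the bounded eigenvalues of $L_k$ and of $A-L$ on mean-zero functions converge to those of their compressions to functions constant on the respective level sets. The other eigenvalues diverge. Testing against the indicators of $\{v_k>a\}$ shows that $v$ is an eigenvector of the compression of $A-L$, with eigenvalue $s$.

The compression of $L_k$ is the Laplacian of a path with vertex masses. If $F_{k,a}$ were replaced by $m_{k,a}$, then $v_k$ would be an eigenvector with eigenvalue one. It changes sign once, so by Sturm's oscillation theorem this would be the second eigenvalue. Since $F_{k,a}>\lambda_km_{k,a}$, we obtain $\lambda_2^{(k)}>\lambda_k$ for large $W$. If $v_k$ has only one level, then $\lambda_2^{(k)}\to\infty$. □

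The second lemma is where treewidth enters.

**Lemma 2.3.** *For each $\beta\in(0,1]$ there are $c_1,C_1>0$ with the following property. Let $q\ge1$, $G\in\mathcal T_q$ and $n\ge C_1q$. Let $v:V\to\mathbb R^n$, and let $z$ map a nonempty set $R\subseteq V$ into the closed unit disc of $\mathbb R^2$. Call $j\in R$ a $k$-partner of $i\in R$ if*
$$|z(i)-z(j)|\ge\beta,\qquad |u_k\cdot(z(i)-z(j))|\le\delta,$$
*and $|v_k-u_k\cdot z(i)|\le\delta$ at all vertices of some path from $i$ to $j$. If every $i\in R$ has a $k$-partner for at least $\beta n$ indices $k$, then $\delta\ge c_1/(q\log2q)$.* □

**Proof.** Let $\rho=2^{-J}$ be the largest power of two not exceeding $\beta^4/(1000(q+1))$. For suitable $c_1$ and $C_1$, failure of the conclusion would give
$$1/n\le\rho,\qquad36(J+1)\delta\le\rho.$$
Choose $k$ uniformly at random. Counting the angles $k\theta$ in an arc gives, for $p\ne0$,
$$\Pr(|u_k\cdot p|\le a)\le a/|p|+1/n. \tag{4}$$

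For $U\subseteq V$, let $\phi(U)$ be the least total side length of a cover of $z(U\cap R)$ by half-open dyadic squares with sides in $[\rho,1]$. This function is subadditive and is at most $\rho$ on singletons.

Fix $i\in R$. Consider a square of side $\ell\ge\rho$ containing a point $p$ at distance at least $\beta$ from $z(i)$. A $k$-partner of $i$ in this square forces $|u_k\cdot(z(i)-p)|\le\delta+\sqrt2\ell\le2\ell$. By (4), this has probability at most $3\ell/\beta$. Therefore
$$\Pr(i\text{ has a }k\text{-partner in }U)\le3\phi(U)/\beta. \tag{5}$$
In particular, $\phi(V)\ge\beta^2/3$.

By duplicating bags, take a rooted tree decomposition in which every node has at most two children, and every vertex is assigned its own leaf, whose bag contains it. Choose a lowest node for which the set $U$ of vertices assigned below it has $\phi(U)>\beta^2/12$. Subadditivity gives $\phi(U)\le\beta^2/6$. The bag $B$ at this node meets every path from $U$ to $V\setminus U$. By (5), each $i\in U\cap R$ has a partner outside $U$ for at least $\beta n/2$ indices. Hence
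$$\Pr\big(\operatorname{dist}(u_k\cdot z(i),v_k(B))\le\delta\big)\ge\beta/2,\qquad |B|\le q+1. \tag{6}$$

There is a measure $\nu$ on $U\cap R$, of total mass $\phi(U)$, that gives the preimage of each admissible square at most its side length. This is the finite form of Frostman's lemma [14]; it follows from max-flow min-cut on the forest of dyadic squares. Consequently, the preimage of a disc of radius $2^l\rho$ has mass at most $9\cdot2^l\rho$ for $0\le l\le J+1$.

As in [11], we count pairs with nearly equal projections:
$$I=\sum_{i,j}\nu(i)\nu(j)\Pr\big(|u_k\cdot(z(i)-z(j))|\le2\delta\big).$$
Splitting the sum over $j$ into dyadic annuli and using (4) gives
$$I\le\phi(U)\big(9\rho+\phi(U)/n+36(J+1)\delta\big)\le11\rho\,\phi(U).$$
On the other hand, for each $k$ the vertices satisfying the event in (6) fall into at most $q+1$ groups, and all pairs within a group are counted in $I$. The Cauchy–Schwarz inequality, over groups and then over $k$, gives
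$$I\ge\frac{(\beta\phi(U)/2)^2}{q+1}.$$
Together these bounds imply $\rho>\beta^4/(528(q+1))$, a contradiction. □

The third lemma shows that a nearly extremal mode would produce such partners. In the rest of Sections 2 and 3, constants in $O(\cdot)$ are absolute.

**Lemma 2.4.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $q\ge1$ and $n\ge C_2q$, and let the weights be supported on $G\in\mathcal T_q$. Put $H=L-\Lambda$, where $0\le\lambda_k\le\min(1,\lambda_2^{(k)})$. Let $\Sigma$ be diagonal with entries $\pm1$, and let $0<\vartheta\le2$. Suppose a mean-zero unit vector $v:V\to\mathbb C^n$ and a map $z:V\to\mathbb C^2$ satisfy*
$$\|v-\Phi z\|\le\epsilon,\qquad\|Hv-\vartheta\Sigma\Psi z\|\le\epsilon\vartheta,\qquad\langle v,Hv\rangle\le\epsilon^2\vartheta^2. \tag{7}$$
*Then $\epsilon\ge c_2/(q\log2q)$.* □

**Proof.** We may assume that $\epsilon$ is below a small absolute constant. By adding edges of weight zero between components, we may also assume that $G$ is connected.

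*Step 1: a cheap transport.* The operator $H$ is real and is positive semidefinite on mean-zero functions. Thus (7) passes to real and imaginary parts. Keep the part in which $v$ is larger, and rescale by a bounded factor so that $n\sum_i|z(i)|^2=1$. With $y=\Sigma Hv/\vartheta$, we have
$$\|v-\Phi z\|+\|y-\Psi z\|=O(\epsilon). \tag{8}$$
Suppose $h:V\to\mathbb R^n$ satisfies $|h_k(i)-h_k(j)|\le|v_k(i)-v_k(j)|$ on every edge. Since $y$ has mean zero, we may subtract the mean of $h$. Then $\langle h,Hh\rangle\le\langle h,Lh\rangle\le\langle v,Lv\rangle=O(1)$, and Cauchy–Schwarz gives
$$|\langle h,y\rangle|\le\vartheta^{-1}\langle h,Hh\rangle^{1/2}\langle v,Hv\rangle^{1/2}=O(\epsilon). \tag{9}$$

Let $d_k$ be the shortest-path pseudometric on $G$ with edge lengths $|v_k(i)-v_k(j)|$. By Kantorovich–Rubinstein duality, the least cost of transporting $y_k^+$ to $y_k^-$ equals the maximum of $\langle h_k,y_k\rangle$ over 1-Lipschitz $h_k$. So (9) yields symmetric arrays $p_k(i,j)\ge0$, supported on pairs where $y_k$ has opposite signs, with
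$$\sum_jp_k(i,j)=|y_k(i)|,\qquad\sum_{i,j,k}p_k(i,j)d_k(i,j)=O(\epsilon). \tag{10}$$

*Step 2: discarding bad triples.* Give the triple $(i,j,k)$ the weight $p_k(i,j)|v_k(i)|$. By (8),
$$\sum_{i,k}\Big||v_k(i)y_k(i)|-|u_k\cdot z(i)|\,|u_k^\perp\cdot z(i)|\Big|=O(\epsilon). \tag{11}$$
For $n\ge3$, the inequality $|\sin|\ge\sin^2$ gives $\sum_k|u_k\cdot z|\,|u_k^\perp\cdot z|\ge n|z|^2/4$. The total weight is therefore at least $1/4-O(\epsilon)$.

Put $\delta=K_0\epsilon$, where $K_0$ is a large absolute constant; we may assume $\delta\le1/100$. Call $(i,k)$ *regular* if $z(i)\ne0$ and, at the vertex $i$,
$$\min(|u_k\cdot z|,|u_k^\perp\cdot z|)\ge|z|/50,\qquad\max(|v_k-u_k\cdot z|,|y_k-u_k^\perp\cdot z|)\le\delta|z|.$$
Call a triple of positive weight *good* if $(i,k)$ and $(j,k)$ are regular and $d_k(i,j)\le\delta|v_k(i)|$.

By (8) and (11), triples with $(i,k)$ irregular have total weight at most $1/50+O(\epsilon+K_0^{-2})$. The same bound holds for those with $(j,k)$ irregular, by (10) and $|v_k(i)|\le|v_k(j)|+d_k(i,j)$. Triples failing the distance condition have weight $O(1/K_0)$, by (10). Thus the good triples have weight at least $1/5$.

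*Step 3: extracting partners.* In a good triple, $|z(i)|$ and $|z(j)|$ differ by a factor of at most $400$. Both vertices therefore lie in one of the sets
$$V_l=\{i:400^{l-2}<|z(i)|\le400^l\},\qquad l\in\mathbb Z.$$
Each vertex lies in at most two of these sets. Hence some nonempty $V_l$ contains good triples of total weight at least $\frac n{10}\sum_{i\in V_l}|z(i)|^2$. Dividing $v,y,z,p_k,d_k$ by $400^l$, we may take $l=0$. Regular pairs in $V_0$ have $|v_k|,|y_k|\le2$.

Call $\{i,j\}\subseteq V_0$ a *$k$-link*, of mass $p_k(i,j)$, if $(i,j,k)$ or $(j,i,k)$ is good. With $\beta=400^{-4}/80$, the links have total mass at least $2\beta n|V_0|$. Repeatedly delete any vertex whose remaining links have total mass less than $2\beta n$. This cannot delete every vertex, so a nonempty set $R$ remains. The $k$-links at a vertex have mass at most two. Hence every $i\in R$ has a $k$-link within $R$ for at least $\beta n$ indices $k$.

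At the two ends of a $k$-link, $u_k^\perp\cdot z$ has opposite signs and magnitude at least $400^{-2}/50$. So $|z(i)-z(j)|\ge\beta$. Also $d_k(i,j)\le2\delta$, and $|v_k-u_k\cdot z|\le\delta$ at both ends. The ends are therefore $k$-partners with tolerance $4\delta$. Lemma 2.3 gives $4K_0\epsilon\ge c_1/(q\log2q)$. □

**Proof of Proposition 2.1.** *Parts (a) and (b).* Write the certificate as $X=QQ^T$ with $Q\in\mathbb R^{n\times r}$. Let $y=Q\omega$, where $\omega$ is uniform on the unit ball of $\mathbb R^r$. If $X_{kk}=0$, put $\zeta_k=0$. Otherwise, $Y=y_k/\sqrt{X_{kk}}$ has density proportional to $(1-Y^2)^{(r-1)/2}$. Rotational symmetry gives $\mathbb E[y\mid y_k]=Xe_k\,y_k/X_{kk}$, and so
$$\mathbb E[((M-sI)y)_k\mid y_k]=\gamma_ky_k,\qquad\gamma_k\ge\mu(M)-s.$$

Let $\varphi=\pi/(2q-2)$ and $a_l=-\cos2l\varphi$ for $0\le l\le q-1$. Round $Y$ at random to one of its two neighboring points $a_l$, without bias, and let $\zeta_k$ be $\sqrt{X_{kk}}$ times the result. Given $y$, do this independently for each $k$.

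Fix $l<q-1$, and let $p(Y)$ be the probability that the result exceeds $a_l$. This function rises linearly from zero to one on $[a_l,a_{l+1}]$. Rounding errors in the other coordinates have conditional mean zero. Hence the left side of (3), divided by $\sqrt{X_{kk}}$, equals
$$\gamma_k\mathbb E[Yp(Y)]-(s-M_{kk})\,\mathbb E[(Y-a_l)(a_{l+1}-Y)p'(Y)].$$
Integration by parts gives $\mathbb E[Yp(Y)]=\mathbb E[(1-Y^2)p'(Y)]/(r+1)$. Moreover,
$$(1-Y^2)\sin^2\varphi-(Y-a_l)(a_{l+1}-Y)=\big(Y\cos\varphi+\cos(2l+1)\varphi\big)^2\ge0.$$
Thus (3) holds whenever $\mu(M)-s>(r+1)\kappa\sin^2\varphi$. Lemma 2.2 proves (b). It gives the same bound on planar graphs for every $q$, which proves (a).

*Part (c).* Let $\mathcal A=A_n-L$ act on mean-zero functions, and put $H=L-(1-\epsilon^2)I$. We claim that
$$\|(sI-\mathcal A)v\|\ge2\epsilon^2\|v\|\qquad\text{whenever }\operatorname{Re}s\ge-\epsilon^2. \tag{12}$$
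Suppose a unit vector $v$ violates this. Write $v=\Phi z+e$, with $e$ orthogonal to the range of $\Phi$ at each vertex. The real part of $\langle v,(sI-\mathcal A)v\rangle$ gives
$$\operatorname{Re}s+\|e\|^2+\langle v,Hv\rangle\le3\epsilon^2.$$
All three terms are therefore $O(\epsilon^2)$. Since $\langle v,A_nv\rangle=1+O(\epsilon)$, the imaginary part gives $\operatorname{Im}s=O(\epsilon)$. Consequently,
$$Hv=(A_n-I)v+O(\epsilon)=S\Psi z+O(\epsilon).$$
For small $c$ and large $C$, this contradicts Lemma 2.4 with $\vartheta=1$ and $\Sigma=S$.

Now $Y(t)=e^{\epsilon^2t}\tilde x(t)$ satisfies $\dot Y=(\mathcal A+\epsilon^2I)Y+d$, where $\|d\|\le\epsilon^2\|Y\|$ by the Lipschitz assumption. By (12), the linear part is Hurwitz, and its $L^2$ gain is at most $1/(2\epsilon^2)$. Thus, for every $t_1>0$,
$$\|Y\|_{L^2(0,t_1)}\le K'\|Y(0)\|+\tfrac12\|Y\|_{L^2(0,t_1)},$$
with $K'$ independent of $t_1$. This bounds $Y$ and $d$ in $L^2(0,\infty)$, and variation of constants gives $\sup_t\|Y(t)\|\le K\|Y(0)\|$. □

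We record two consequences. A class of graphs is *minor-closed* if it is closed under taking subgraphs and contracting edges. Robertson and Seymour [15] proved that such a class either has bounded treewidth or contains all planar graphs. Parts (a) and (c) therefore give the following dichotomy.

**Corollary 2.5.** *For a minor-closed class $\mathcal G$, equality holds in (2) for all $n$, $A$ and $\Lambda$ if and only if $\mathcal G$ has unbounded treewidth.* □

For $f(x)=A_nx$ and a common lower bound $\lambda$ on the second eigenvalues, the test of [1] requires $\lambda>1$. Part (c), together with part (b) for $r=2$ and $\kappa\le1$, locates the true requirement.

**Corollary 2.6.** *Let $q\ge2$, let $n\ge Cq$ be even, and put $\lambda^*=\inf\{\lambda\ge0:\alpha_{\mathcal T_q}(A_n,\lambda I)<0\}$. Then*
$$\frac{c^2}{(q\log2q)^2}\le1-\lambda^*\le3\sin^2\frac{\pi}{2q-2}.$$
*In particular, the exponent two in the decay rate of Proposition 2.1(b) cannot be increased.* □

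## 3 Ring Oscillator Circuit Example

The linearization at the origin of the circuit in [1, Section 3] is
$$f(x)_1=-\eta_1x_1-b_1x_n,\qquad f(x)_k=-\eta_kx_k+b_kx_{k-1}\quad(2\le k\le n), \tag{13}$$
where $n\ge3$ and $\eta_k,b_k>0$. Given lower bounds $\lambda_k\ge0$ on the second eigenvalues, define the time constants and loop gain by
$$\tau_k=(\eta_k+\lambda_k)^{-1},\qquad\Gamma=\prod_kb_k\tau_k.$$
By [12], the diagonal test holds exactly when $\Gamma<\Gamma_n:=\sec^n(\pi/n)$.

**Proposition 3.1.** *Consider (1) with the reaction (13).*

*(a) If $q>n/2$ and $\Gamma>\Gamma_n$, then some network supported on a graph in $\mathcal T_q$, with $\lambda_2^{(k)}\ge\lambda_k$, has an exponentially growing nonuniform mode.*

*(b) There are absolute constants $c,C>0$ with the following property. Let $q\ge1$, $n\ge Cq$ and $\epsilon=c/(q\log2q)$. Suppose $\tau_k=1$ for odd $k$, $\tau_k=2$ for even $k$, and $\Gamma\le\Gamma_n^{1+\epsilon^2}$. Then $\tilde x(t)\to0$ exponentially on every network supported on a graph in $\mathcal T_q$ with $\lambda_2^{(k)}\ge\lambda_k$.* □

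Some restriction on the time constants is needed in (b). If they are all equal, two compartments already attain the secant bound.

**Proof.** Let $T=\operatorname{diag}(\tau_k)$, $g=\Gamma^{1/n}$ and $Zx=(-x_n,x_1,\dots,x_{n-1})$. A positive rescaling of the species commutes with $L$ and brings $A-\Lambda$ to the form $T^{-1}(gZ-I)$.

For (a), take $\zeta_k=\cos((2m-k)\theta)$, with $m$ uniform modulo $n$. Each coordinate has mean zero and at most $\lfloor n/2\rfloor+1$ values. The symmetry $m\mapsto k-m$ gives $\mathbb E[(Z\zeta)_k\mid\zeta_k]=\zeta_k\cos\theta$. Since $g\cos\theta>1$, condition (3) holds for some $s>0$, and Lemma 2.2 applies.

For (b), suppose $v$ is a mean-zero unit eigenvector whose eigenvalue $s$ has $\operatorname{Re}s\ge0$. Then
$$sTv=(gZ-I)v-Hv,\qquad H=TL-T\Lambda. \tag{14}$$
Since $\tau_k\lambda_k\le1$, the operator $H$ has the form required in Lemma 2.4. Write $v=\Phi z+e$ as before.

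The matrix $Z$ is orthogonal, and $Z\Phi=\Phi\cos\theta-\Psi\sin\theta$. Its eigenvalues on the range of $\Phi$ are $e^{\pm\mathrm i\theta}$. The others are $e^{\mathrm il\theta}$ with $l$ odd and $3\le|l|\le n$, and they satisfy
$$\cos\theta-\cos l\theta\ge\tfrac38|1-e^{\mathrm il\theta}|^2,\qquad|1-e^{\mathrm il\theta}|\ge\theta.$$
Pairing (14) with $v$ and taking real parts gives
$$\operatorname{Re}s\,\langle v,Tv\rangle+\langle v,Hv\rangle+\tfrac38g\|(Z-I)e\|^2\le g\cos\theta-1\le O(\epsilon^2\theta^2).$$
The left side is nonnegative, so $\sec\theta\le g\le\sec^2\theta$. Thus $g-1=O(\theta^2)$, and $\vartheta=g\sin\theta$ satisfies $\theta\le\vartheta\le\min(2,2\theta)$. We also obtain $\|(Z-I)e\|=O(\epsilon\theta)$ and $\|e\|=O(\epsilon)$, while $\operatorname{Re}s$ and $\langle v,Hv\rangle$ are $O(\epsilon^2\theta^2)$. Equation (14) becomes
$$sTv+Hv=-\vartheta\Psi z+O(\epsilon\theta). \tag{15}$$

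It remains to bound $\operatorname{Im}s$. Let $S'$ equal $S$, except that its last diagonal entry is zero when $n$ is odd. Then $\operatorname{tr}S'=0$. The antisymmetric part of the outer product of $u_k$ and $u_k^\perp$ does not depend on $k$, so $\Phi^TS'\Psi$ is symmetric. Hence $\langle S'\Phi z,\Psi z\rangle$ is real, as is $\langle S'v,Hv\rangle$.

Summing geometric series shows that $\Phi^TS'T\Phi$ equals $\frac n4I$ for even $n\ge4$, and $\frac n4I+O(1)$ for odd $n$. So $\langle S'v,Tv\rangle\ge1/4$, provided $\epsilon$ is small and $n$ is either even or large. Pairing (15) with $S'v$ and taking imaginary parts now gives $s=O(\epsilon\theta)$.

Thus (7) holds with $\Sigma=-I$ and with $O(\epsilon)$ in place of $\epsilon$. This contradicts Lemma 2.4. □

## 4 Spatial uniformity in reaction-diffusion PDEs on an interval

On a bounded interval $[0,\ell]$, consider
$$\partial_tx_k=f(x)_k+\partial_\xi(D_k(\xi)\partial_\xi x_k) \tag{16}$$
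with Neumann boundary conditions and arbitrary positive $C^1$ coefficients $D_k$. Now $L_kv=-(D_kv')'$, its second Neumann eigenvalue is $\lambda_2^{(k)}$, and norms are taken in $L^2$. Here Lemma 2.4 has an analogue that needs only four species. Constants in this section may depend on $n$.

**Lemma 4.1.** *For each $n\ge4$ there is $c_n>0$, independent of $\ell$ and the $D_k$, with the following property. Let $H,\Sigma,\vartheta$ be as in Lemma 2.4, with the operators $L_k$ above. If (7) holds for a mean-zero unit function $v$ in the domain of $L$ and some $z\in L^2$, then $\epsilon\ge c_n$.* □

**Proof.** Assume $\epsilon$ is small. The derivation of (8) and (9) applies unchanged, with $n\int|z|^2=1$ and test functions satisfying $|h_k'|\le|v_k'|$. Let $Y(\xi)=\int_0^\xi y$, which vanishes at both ends. Taking $h_k'=-|v_k'|\operatorname{sgn}Y_k$ gives
$$\sum_k\int|Y_k|\,|v_k'|=O(\epsilon). \tag{17}$$

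We construct a Lipschitz map $\gamma:\mathbb R^n\to\mathbb R^n$ such that, with $F=\Phi^T\gamma$,
$$|\gamma_k(Y)|=O(|Y_k|),\qquad F(Y+\Psi p)=F(Y)+p\quad(p\in\mathbb R^2). \tag{18}$$
Let $\Pi$ be the orthogonal projection whose kernel is the range of $\Psi$. A nonzero vector in that range has at least $n-1\ge3$ nonzero entries. Hence the vectors $\Pi e_k$ are pairwise linearly independent. We can therefore choose $\psi$ on the range of $\Pi$, positively homogeneous of degree one and smooth away from zero, with $\psi(\pm\Pi e_k)=\pm\frac2n\Psi^Te_k$. Put
$$F(Y)=\tfrac2n\Psi^TY-\psi(\Pi Y).$$
This map is Lipschitz, has the second property in (18), and vanishes on the coordinate axes.

We next solve $\sum_k\gamma_ku_k=F$ locally on the unit sphere. Near a point with two nonzero coordinates $j,k$, expand $F$ in the basis $u_j,u_k$. Near $\pm e_k$, the map $F$ is smooth, so $F=\sum_{j\ne k}Y_jF_j$ with smooth $F_j$; expand each $F_j$ in the basis $u_j,u_k$. In both cases the first property in (18) holds locally. A partition of unity and homogeneous extension complete the construction.

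By (17) and (18), $\int\gamma(Y)\cdot v'=O(\epsilon)$. On the other hand, (18) implies $(F(Y))'=z+O(|y-\Psi z|)$ almost everywhere. Integration by parts and (8) give
$$\int\gamma(Y)\cdot v'=-\int(F(Y))'\cdot z+O(\epsilon)=-\frac1n+O(\epsilon).$$
Thus $\epsilon$ is bounded below. □

**Proposition 4.2.** *For each even $n\ge4$ there is $\epsilon_n>0$ with the following property. Consider (16) with the reaction (13) and $\lambda_2^{(k)}\ge\lambda_k\ge0$. If $(\tau_k)=(1,2,\dots,1,2)$ and $\Gamma\le\Gamma_n^{1+\epsilon_n^2}$, then $\|\tilde x(t)\|_{L^2}\to0$ exponentially. The constant $\epsilon_n$ is independent of the interval and the diffusion coefficients.* □

**Proof.** Repeat the proof of Proposition 3.1(b), using Lemma 4.1 in place of Lemma 2.4. It excludes eigenvalues with nonnegative real part on mean-zero functions. The operator $A-L$ has compact resolvent and generates an analytic semigroup, so exponential decay follows. □

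## 5 Conclusion

We have shown that, for linear reactions with nonnegative weights, treewidth decides whether the diagonal test is exact on a minor-closed class. For the reactions $A_n$ with $n\ge Cq$, the possible saving in connectivity on treewidth $q$ is of order $q^{-2}$, up to a factor $\log^2q$. For the linearized ring oscillator, the treewidth needed to make the secant criterion sharp for all time constants is proportional to the number of stages.

The absolute constants in our proofs are far from practical values, and we have not removed the logarithmic factor. We also do not know whether a single reaction, with a fixed number of species, has a strict gap on every $\mathcal T_q$.
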